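\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\trp}{\top}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Scalar Field Estimation
with Mobile Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of
Abdul Razak, Sukumar and Chung for field estimation by mobile
sensors. The field is an exact linear combination of known
continuous kernels whose interpolation matrix is non-singular. The
sensors move continuously, measure without noise and communicate
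over a connected undirected graph. The theorem says that a consensus
adaptation law recovers the coefficients if every kernel centre is
visited. We deduce it from the fact that one sum of squares vanishes
only at the origin. No excitation lemma, Laplacian matrix or appeal
to Barbalat's lemma is needed, and the convergence obtained is
exponential.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A team of robots carrying sensors can map a quantity such as
temperature or radiation by moving through a region and sharing what
it learns. Several methods exist for combining the measurements. In
\cite{la2013}, they are fused by consensus filters. In
\cite{schwager2009}, the coverage controller of \cite{cortes2004} is
coupled with an adaptation law for a linearly parameterized field,
and the parameters converge when the trajectories are sufficiently
rich. In \cite{schwager2017}, the robots explore along travelling
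salesperson tours and learn the field up to a bounded error.

In \cite{razak2019}, Abdul Razak, Sukumar and Chung use an
adaptation law of the type in \cite{schwager2009} and secure the
richness condition by sending the sensors through the centres of the
basis functions. Their main result,
\cite[Theorem~3]{razak2019}, is that on a connected undirected graph
every sensor then learns all the parameters of an exactly
parameterized field. The proof first shows that a sum of excitation
matrices is positive definite. It then obtains asymptotic consensus
from Barbalat's lemma and identifies the common limit.

Collective excitation has also been studied apart from field
estimation. See \cite{chen2014,papusha2014,wensing2018} for
persistent excitation and \cite{garg2023,ochoa2024} for estimators
that do without it. In \cite{kar2012}, a block Laplacian plus a
block diagonal information matrix is shown to be positive definite
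under connectivity and joint observability. The same matrix argument
appears in \cite[Proposition~3]{razak2019}, for an estimator whose
integrators are stopped after a finite time. These are the arguments
closest to ours.

In this work, we prove \cite[Theorem~3]{razak2019} under its
original hypotheses, with the integrators left running, in two short
paragraphs. The Lyapunov function decreases at a rate equal to a sum
of squared residuals, over the edges of the graph and over all past
measurements. Once the centres have been visited, these residuals
vanish together only at the true parameter, and later measurements
only add squares to the sum. The simplification consists in removing
steps, and we do not claim a new stability method. The Lyapunov
function is that of \cite{schwager2009,razak2019}, the vanishing
argument is a scalar form of the matrix argument above, and
discarding late measurements is used for a single sensor in
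\cite[Proposition~1]{razak2019}.

Section~\ref{sec:problem} fixes the model.
Section~\ref{sec:single} describes what one sensor stores.
Section~\ref{sec:network} contains the proof, followed by two
supplements on which it does not depend: the exact condition on the
trajectories, and an error bound for sensors that estimate only
their own parameters. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Statement}
\label{sec:problem}
We keep the notation of \cite{razak2019}. Thus $v^k$ is a component
of the vector $v$, while $v_i$ is a vector belonging to sensor $i$.
Norms are Euclidean.

There are $N$ sensors, with continuous trajectories
$x_i:[0,\infty)\to\cQ\subset\R^n$. At time $t$, sensor $i$ measures
the exact value $\phi(x_i(t))$ of the field
\begin{equation}
 \phi(q)=\cK(q)^{\trp}a .
 \label{eqn:field}
\end{equation}
The vector $\cK=[\cK^1\ \dots\ \cK^p]^{\trp}$ consists of known
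continuous kernels with distinct centres $c_1,\dots,c_p\in\cQ$. The
problem is to find the constant vector $a\in\R^p$. This model is in
force throughout.

\begin{assumption}
\label{ass:kernel}
The $p\times p$ interpolation matrix
$\mathrm{K}=[\cK(c_1)\ \dots\ \cK(c_p)]$ is non-singular.
\end{assumption}

In \cite{razak2019} the kernels are positive definite radial
functions $\cK^k(q)=\varphi(\|c_k-q\|)$. For these $\mathrm{K}$ is
positive definite by definition, so Assumption~\ref{ass:kernel}
holds. For completeness, we recall the classical check of the
standard example (see, e.g., \cite{micchelli1986}).

\begin{lemma}
If $\cK^k(q)=\exp(-\|c_k-q\|^2/\sigma^2)$ with a common $\sigma>0$,
then $\mathrm{K}$ is positive definite.
\end{lemma}
\begin{proof}
Let $\rho$ be the centred normal density with covariance
$2\sigma^{-2}I$. Its characteristic function is
$\exp(-\|x\|^2/\sigma^2)$, so
\[
 v^{\trp}\mathrm{K}v=\int_{\R^n}\Big|\sum_{k=1}^p
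 v^k e^{\mathrm{i}\omega^{\trp}c_k}\Big|^2\rho(\omega)\,d\omega .
\]
If this is zero, the sum vanishes for all $\omega$. Choose $u$ so
that the numbers $u^{\trp}c_k$ are distinct. Differentiating along
$u$ at $\omega=0$ gives the Vandermonde system
$\sum_k v^k(u^{\trp}c_k)^m=0$, $0\le m<p$. Hence $v=0$.
\end{proof}

\section{Single Mobile Sensor}
\label{sec:single}
Write $\cK_i(t)=\cK(x_i(t))$ and $\phi_i(t)=\phi(x_i(t))$. As in
\cite{razak2019}, sensor $i$ keeps its measurements in two
integrators started from zero,
\begin{equation}
 \Lambda_i(t)=\int_0^t\cK_i\cK_i^{\trp}\,d\tau,\qquad
 \lambda_i(t)=\int_0^t\cK_i\phi_i\,d\tau .
 \label{eqn:integrators}
\end{equation}
A sensor working alone updates its estimate $\hat a_i$ by
\begin{equation}
 \dot{\hat a}_i=-\Gamma(\Lambda_i\hat a_i-\lambda_i),
 \label{eqn:single}
\end{equation}
where $\Gamma$ is a constant symmetric positive definite gain. Its
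convergence needs no separate treatment, being the case $N=1$ of
Theorem~\ref{thm:main} below.

\section{Mobile Sensor Network}
\label{sec:network}
The sensors communicate over an undirected graph with constant
weights $l_{ij}=l_{ji}\ge0$. Sensors $i$ and $j$ are neighbours when
$l_{ij}>0$.

\begin{assumption}
\label{ass:graph}
The graph is connected.
\end{assumption}

In \cite{razak2019}, $\cQ$ is divided into cells $\cQ_i$, sensor $i$
visits the centres in $\cQ_i$, and sensors in adjacent cells are
neighbours. Since the centres are finite in number, all of them have
then been visited by some time $T>0$. This is the only property of
the motion that the theorem uses, apart from continuity.

\subsection{Estimating the full parameter vector}
Each sensor starts from an arbitrary $\hat a_i(0)\in\R^p$ and adds a
consensus term with gain $\zeta>0$ to \eqref{eqn:single}:
\begin{equation}
 \dot{\hat a}_i=-\Gamma(\Lambda_i\hat a_i-\lambda_i)
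 -\Gamma\zeta\sum_{j=1}^N l_{ij}(\hat a_i-\hat a_j).
 \label{eqn:law}
\end{equation}
This system is linear with continuous coefficients, so it has a
unique solution on $[0,\infty)$. Let $\tilde a_i=\hat a_i-a$ and
$\tilde a=(\tilde a_1,\dots,\tilde a_N)$. For
$v=(v_1,\dots,v_N)\in\R^{Np}$, put
\[
 V(v)=\frac12\sum_{i=1}^N v_i^{\trp}\Gamma^{-1}v_i .
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:kernel} and \ref{ass:graph} hold, and let
the sensors run \eqref{eqn:integrators} and \eqref{eqn:law}. Suppose
that every centre is visited by some sensor during $[0,T]$, where
$T>0$. Then $\hat a_i(t)\to a$ for every $i$. More precisely, there
is $\mu>0$, independent of the initial estimates and of the motion
after time $T$, such that
\begin{equation}
 V(\tilde a(t))\le e^{-\mu(t-T)}\,V(\tilde a(0)),\qquad t\ge T .
 \label{eqn:rate}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eqn:field} and \eqref{eqn:integrators} we have
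$\lambda_i=\Lambda_i a$, so \eqref{eqn:law} reads
\[
 \Gamma^{-1}\dot{\tilde a}_i=-\Lambda_i\tilde a_i
 -\zeta\sum_j l_{ij}(\tilde a_i-\tilde a_j).
\]
Multiply by $\tilde a_i^{\trp}$, sum over $i$, and pair the terms
$(i,j)$ and $(j,i)$. This gives
$\frac{d}{dt}V(\tilde a)=-E_t(\tilde a)\le0$, where
\[
 E_t(v)=\sum_i\int_0^t\!\big(\cK_i(\tau)^{\trp}v_i\big)^2d\tau
 +\zeta\sum_{i<j}l_{ij}\|v_i-v_j\|^2 .
\]

Suppose $E_T(v)=0$. Then all the $v_i$ are equal, since the graph is
connected. Each integrand is continuous, so it vanishes throughout
$[0,T]$. The common value of the $v_i$ is therefore orthogonal to
every $\cK(c_k)$, and $v=0$ by Assumption~\ref{ass:kernel}. Thus the
quadratic form $E_T$ has a positive minimum $\mu$ on the ellipsoid
$V=1$, and $E_T\ge\mu V$ by homogeneity. For $t\ge T$,
\[
 \frac{d}{dt}V(\tilde a)=-E_t(\tilde a)\le-E_T(\tilde a)
 \le-\mu V(\tilde a).
\]
Hence $e^{\mu t}V(\tilde a(t))$ is non-increasing on $[T,\infty)$.
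As $V(\tilde a(T))\le V(\tilde a(0))$, this proves \eqref{eqn:rate}.
\end{proof}

\begin{remark}
The implication $E_T(v)=0\Rightarrow v=0$ takes the place of
Lemma~1, Corollary~1 and Lemma~4 of \cite{razak2019}. It also
replaces the block matrices, permutation and null space computation
of the matrix argument in Proposition~3 there, which itself relies
on Lemma~4.

The inequality $E_t\ge E_T$ takes the place of the uniform
continuity of $\dot V$, Barbalat's lemma and the passage to a common
limit. Those steps are delicate: the second derivative of $V$
involves the matrices $\Lambda_i(t)$, which are in general
unbounded, so boundedness of the estimates does not by itself bound
it. In our proof the growth of $\Lambda_i(t)$ has the favourable
sign and is never estimated.
\end{remark}

\subsection{Relaxing the condition in Theorem~\ref{thm:main}}
The centres entered the proof only because the vectors $\cK(c_k)$
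span $\R^p$. This identifies exactly which motions succeed.

\begin{corr}
\label{corr:span}
Let Assumption~\ref{ass:graph} hold, and let the sensors run
\eqref{eqn:integrators} and \eqref{eqn:law}. All estimates converge
to $a$ from every initial value if and only if the vectors
$\cK_i(t)$, $1\le i\le N$, $t\ge0$, span $\R^p$. In that case
\eqref{eqn:rate} holds for some $T,\mu>0$.
\end{corr}
\begin{proof}
If the vectors span, choose a basis among them and use the
corresponding $p$ visited points instead of the centres in the proof
of Theorem~\ref{thm:main}. Otherwise some $w\ne0$ is orthogonal to
all of them. Then $\Lambda_i(t)w=0$ for all $i$ and $t$, and
$\hat a_i\equiv a+w$ solves \eqref{eqn:law}.
\end{proof}

\begin{remark}
The corollary includes the relaxation in
\cite[Remark~3]{razak2019}, which is based on
\cite{gorinevsky1995}. Under Assumption~\ref{ass:kernel}, let
$\mathcal{X}=\mathrm{K}^{-1}\cK$. Suppose that for each $k$ some
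sensor visits a point $q_k$ with
\[
 |\mathcal{X}^k(q_k)|>\sum_{m\ne k}|\mathcal{X}^m(q_k)| .
\]
Given $u\ne0$, choose $k$ with $|u^k|$ largest. Then
$u^{\trp}\mathcal{X}(q_k)\ne0$ by the triangle inequality. Hence the
$\mathcal{X}(q_k)$ span $\R^p$, and so do the $\cK(q_k)$.
\end{remark}

\begin{remark}
The notation of \cite{razak2019} also allows Gaussians with
different widths $\sigma_k$. Theorem~\ref{thm:main} covers them
whenever $\mathrm{K}$ is non-singular, a property that the original
proof uses as well. It cannot be omitted. Let three sensors rest at
the centres $-1,0,1$ on a line, and take
\[
 e^{-1/\sigma_1^2}=e^{-1/\sigma_3^2}=\tfrac34,\qquad
 e^{-1/\sigma_2^2}=\tfrac{337}{384}.
\]
For $w=(1,-\frac32,1)^{\trp}$, the function $\cK^{\trp}w$ equals
$\frac34-\frac32+\frac34=0$ at the middle centre and
$1-\frac{337}{256}+\frac{81}{256}=0$ at the other two. Every centre
is visited, yet $\hat a_i\equiv a+w$ solves \eqref{eqn:law}.
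\end{remark}

\subsection{Estimating part of the parameter vector}
A second estimator in \cite{razak2019} uses no communication. Let
$\cK^{(i)}$ and $a^{(i)}$ be the parts of $\cK$ and $a$ belonging to
the centres in $\cQ_i$, of which we assume there is at least one.
Write
\[
 \phi_i=\cK_i^{(i)\trp}a^{(i)}+\Delta\phi_i,\qquad
 D_i=\max_{0\le t\le T}|\Delta\phi_i(t)| ,
\]
so that $\Delta\phi_i$ is the contribution of the other kernels.
Sensor $i$ uses $\cK_i^{(i)}$ instead of $\cK_i$ in
\eqref{eqn:integrators}, holds both integrators constant after time
$T$, and estimates $a^{(i)}$ by \eqref{eqn:single}. Its limit is an
ordinary least squares fit, which can be bounded directly.

\begin{prop}
\label{prop:part}
Suppose that $\mathrm{K}$ is positive definite and that sensor $i$
visits every centre in $\cQ_i$ during $[0,T]$, where $T>0$. Then the
smallest eigenvalue $\eta_i$ of $\Lambda_i(T)$ is positive, and the
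estimate just described converges to a limit $a_i^*$ with
\[
 \|a_i^*-a^{(i)}\|\le D_i\sqrt{T/\eta_i}.
\]
\end{prop}
\begin{proof}
Let $\Lambda=\Lambda_i(T)$. If $w^{\trp}\Lambda w=0$, continuity
gives $\cK^{(i)}(c_k)^{\trp}w=0$ for all $c_k\in\cQ_i$. Principal
submatrices of $\mathrm{K}$ are non-singular, so $w=0$. Thus
$\eta_i>0$.

Put $a_i^*=\Lambda^{-1}\lambda_i(T)$ and $z=\hat a_i-a_i^*$. For
$t\ge T$ we have
$\frac{d}{dt}(z^{\trp}\Gamma^{-1}z)=-2z^{\trp}\Lambda z
\le-2\eta_i\|z\|^2$, so $z\to0$. Finally, $w=a_i^*-a^{(i)}$
satisfies $\Lambda w=\int_0^T\cK_i^{(i)}\Delta\phi_i\,d\tau$. By the
Cauchy--Schwarz inequality,
\[
 w^{\trp}\Lambda w
 =\int_0^T\!\big(w^{\trp}\cK_i^{(i)}\big)\Delta\phi_i\,d\tau
 \le\sqrt{w^{\trp}\Lambda w}\;D_i\sqrt T .
\]
Therefore $\eta_i\|w\|^2\le w^{\trp}\Lambda w\le TD_i^2$.
\end{proof}

\begin{remark}
For Gaussians of a common width, the diagonal entries of $\Lambda$
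are at most $T$, so $\eta_i\le T$. Also
$D_i\le p\,\delta_i a_{\max}$, where $a_{\max}=\max_k|a^k|$ and
$\delta_i$ is the largest value on $x_i([0,T])$ of a kernel centred
outside $\cQ_i$. Proposition~\ref{prop:part} then implies the bound
$Tp\,\delta_i a_{\max}/(\alpha\eta_i)$ for every $\alpha\in(0,1)$.

This is the formula of \cite[Theorem~4]{razak2019}, but with a
different $\delta_i$. There $\delta_i$ is computed from distances
between centres, which is not enough. Take $\cQ=[0,1]$,
$\cQ_1=[0,\frac12]$, $c_1=0$, $c_2=1$, $a=(1,1)^{\trp}$, and
$x_1(t)=\frac12-t$ up to $T=\frac12$. The limiting error of sensor
$1$ is
\[
 \frac1{\eta_1}\int_0^{1/2}e^{-(x^2+(1-x)^2)/\sigma^2}dx
 \ge\frac{e^{-5/(8\sigma^2)}}{4\eta_1},
\]
as is seen by integrating over $[\frac14,\frac12]$ only. For fixed
$\alpha$ and small $\sigma$, this exceeds the value
$e^{-1/\sigma^2}/(\alpha\eta_1)$ given by the distance between the
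centres.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We proved the main theorem of \cite{razak2019} by comparing the
Lyapunov function with one sum of squares. For an exactly
parameterized field, exact measurements and a connected undirected
graph, the same comparison gives exponential convergence whenever
the kernel vectors at the visited points span the parameter space,
and this spanning condition is necessary. Measurement noise and
fields that change with time are not addressed here.

\end{document}
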